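\documentclass[compsoc,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\mb}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\Lbar}{\overline{\bm{L}}_{\bm{\delta}}}

\begin{document}

\title{Algebraic Connectivity Under Site Percolation\\
Without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Bahmani, Romberg, and Tetali proved that if the vertices of a finite graph
with non-negative edge weights are deleted independently, then its
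\emph{augmented Laplacian} concentrates around its mean. Their proof rests on
a matrix tail bound derived from Lieb's concavity theorem. We give a short,
self-contained proof of their theorem, under the same hypotheses and with
smaller constants, that needs no matrix concentration inequality. We evaluate
the deviation at an extreme eigenvector, average over the event that the bound
fails, and apply the Cauchy--Schwarz inequality edge by edge. The only
probabilistic tool is a maximal inequality for $n$ scalar sums, where $n$ is
the number of vertices.
\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{L}{et} $G$ be a graph on the vertex set $[n]$ with symmetric
weights $w_{i,j}\ge0$ and $w_{i,i}=0$. Under \emph{site percolation}, vertex
$i$ is kept with probability $p_i$, independently of the others. One would like
to know how well connected the kept vertices are, as measured by the
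\emph{algebraic connectivity} of the subgraph they induce. This is the second
smallest eigenvalue of the Laplacian of that subgraph. Bahmani, Romberg, and
Tetali \cite{BRT} bounded it from below by showing that an augmented Laplacian
of the percolated graph is close to its expectation in spectral norm.

This paper gives an elementary proof of their concentration theorem
(Theorem~\ref{thm:main}). The obstacle to a direct argument is that the extreme
eigenvector $\mb x$ of the deviation depends on the percolation, so a scalar
tail bound does not apply to the quadratic form at $\mb x$. However, after one
use of the Cauchy--Schwarz inequality on each edge, $\mb x$ enters only through
its squared coordinates. These form a probability distribution on the $n$
vertices. What is left to control is therefore an average of $n$ fixed linear
forms with random weights, and this costs no more than a union bound over $n$
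events (Lemma~\ref{lem:select}).

\subsection{Related work}

Connectivity and expansion after random vertex deletions were studied by
combinatorial methods in \cite{GHW} for random regular graphs and in \cite{BK}
for expanders. For edge deletions, where the entries of the adjacency matrix
are independent up to symmetry, spectral bounds appear in \cite{CH,Oli}.

The closest work is \cite{BRT}, which contains the only proof of the theorem
that we know. It has three layers. The first is Tropp's master tail bound
\cite{Tro}, a consequence of Lieb's concavity theorem \cite{Lie}. The second
combines that bound with the Kearns--Saul inequality \cite{KS} to get a tail
bound for matrix Bernoulli series. The third reduces the off-diagonal part of
the Laplacian, which is quadratic in the survival indicators, to such a series
by repeatedly squaring norms. Our proof has no matrix exponentials, trace
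inequalities, or matrix moments, and we prove both of the scalar lemmas that it
uses. From \cite{BRT} we keep the augmented Laplacian, the separation of its
diagonal, the Kearns--Saul parameters, and the linearization \eqref{eq:square}
of a squared Bernoulli variable.

The two lemmas are not new. Lemma~\ref{lem:select} is a form of the classical
sub-Gaussian maximal inequality, and is close to the selection-bias bounds of
Russo and Zou \cite{RZ}. Lemma~\ref{lem:KS} is the Kearns--Saul inequality, for
which complete proofs are given in \cite{BeK,Sch}. We derive it from the
tangent-line bound of Jaakkola and Jordan \cite{JJ}. The weighted
Cauchy--Schwarz step in \eqref{eq:schur} is the one familiar from the Schur
test. Scalar change-of-measure arguments have also been used to bound norms of
other random matrices and tensors, for example in \cite{Zhi,Ade}. Our
contribution is the reduction of the percolation problem to
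Lemma~\ref{lem:select}.

\subsection{Future directions}

Our argument relies on the assumption $w_{i,j}\ge0$. This is a standing
hypothesis in \cite{BRT}, although the proof of the concentration bound given
there does not need it. In particular, we bypass the general inequality for
matrix Bernoulli series and do not reprove it. It would be interesting to find
an equally elementary treatment of signed weights, or of the Laplacians of
percolated hypergraphs.

\section{Problem Setup}

Let $\delta_i\sim\mathrm{Bernoulli}(p_i)$, $i\in[n]$, be the independent
survival indicators, and put $\xi_i=\delta_i-p_i$. Fix $\alpha\ge0$. With
$\mb e_i$ the standard basis vectors, the \emph{augmented Laplacian} of
\cite{BRT} is
\begin{align*}
\Lbar=\sum_{i<j}\delta_i\delta_jw_{i,j}(\mb e_i-\mb e_j)(\mb e_i-\mb e_j)^{\T}
+\alpha\sum_i(1-\delta_i)\mb e_i\mb e_i^{\T}.
\end{align*}
It is block diagonal. One block is the Laplacian of the surviving subgraph, and
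the other is $\alpha$ times the identity on the deleted vertices. Write
$a_{\mb\delta}$ for the algebraic connectivity of the surviving subgraph, with
$a_{\mb\delta}=\infty$ if fewer than two vertices survive, and $\lambda_2$ for
the second smallest eigenvalue. The block structure and Weyl's inequality give,
for $n\ge2$,
\begin{align}
a_{\mb\delta}\ge\lambda_2(\Lbar)\ge\lambda_2(\E\Lbar)-\norm{\Lbar-\E\Lbar},
\label{eq:weyl}
\end{align}
where $\norm{\cdot}$ is the spectral norm. The task is thus to bound the last
term.

\section{Main Result}

We write $\mb A=(w_{i,j})$ for the adjacency matrix, $\mb a_i$ for its $i$th
column, and $\mb D_{\mb u}$ for the diagonal matrix with diagonal $\mb u$. The
vectors $\mb p$, $\mb\xi$, and $\mb s$ have entries $p_i$, $\xi_i$, and
$s_i=\sqrt{p_i(1-p_i)}$. Let $K_i=K(p_i)$, where
\begin{align}
K(p)=\frac12\sqrt{\frac{1-2p}{\log\frac{1-p}{p}}}
\label{eq:K}
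\end{align}
is extended by continuity, so that $K(0)=K(1)=0$ and $K(\frac12)^2=\frac18$.

\begin{thm}\label{thm:main}
Suppose that $w_{i,j}=w_{j,i}\ge0$ and $w_{i,i}=0$ for all $i,j\in[n]$, and
that the $\delta_i\sim\mathrm{Bernoulli}(p_i)$ are independent. Let
$\alpha\ge0$ and $\varepsilon\in(0,1)$, and set
\begin{align*}
\sigma^2=\Big\lVert\sum_jK_j^2(1-2p_j)^2(\mb a_j\mb a_j^{\T})^2\Big\rVert,
\qquad
\overline K=\max_i\Big(\sum_jw_{i,j}^2K_j^2\Big)^{\frac12},
\qquad
\ell=\log\frac{2n}{\varepsilon}.
\end{align*}
Then, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:main}
\begin{aligned}
\norm{\Lbar-\E\Lbar}&\le2\overline K\sqrt\ell
+\max_i\Big\lvert\alpha-\sum_jp_jw_{i,j}\Big\rvert\\
&\quad+\norm{\mb D_{\mb s}\mb A\mb D_{\mb s}}
+2\norm{\mb D_{\mb p}\mb A\mb D_{\mb s}}
+\frac{5}{\sqrt2}\sqrt{\sigma\ell^{\frac12}}.
\end{aligned}
\end{equation}
\end{thm}

Theorem~1 of \cite{BRT} is \eqref{eq:main} with $\log\frac{4n}{\varepsilon}$ in
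place of $\ell$ and $\frac92$ in place of $\frac5{\sqrt2}\approx3.54$, so it
follows from Theorem~\ref{thm:main}. Before the proof, we show how the
application to regular graphs in \cite[Corollary~3]{BRT} is recovered.

\begin{defn}
A $d$-regular graph on $n$ vertices, with unit weights, is an
\emph{$(n,d,\lambda)$-graph} if its adjacency eigenvalues, apart from one copy
of $d$, all lie in $[-\lambda,\lambda]$.
\end{defn}

\begin{cor}\label{cor:ndl}
Let $G$ be an $(n,d,\lambda)$-graph with $\lambda<d$, let
$\varepsilon\in(0,1)$, and put $\eta=\frac18(1-\frac\lambda d)$. If the
vertices survive independently with a common probability
\begin{align*}
p\ge1-\eta^2\left(\frac{2n}{\varepsilon}\right)^{-1/(\eta^4d)},
\end{align*}
then $a_{\mb\delta}\ge\frac14(d-\lambda)$ with probability at least
$1-\varepsilon$.
\end{cor}

\begin{IEEEproof}
We may assume that $q=1-p$ is positive. Since $q\le\eta^2\le\frac1{64}$, we have
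$-\log(1-q)\le2q\log\frac1q$, which rearranges to
$4K(p)^2\le1/\log\frac1q$. The hypothesis then gives
$2K(p)\sqrt\ell\le\eta^2\sqrt d$. Take $\alpha=pd$. We have
$\overline K=K(p)\sqrt d$ and $\sigma\le K(p)d^{3/2}$, so the five terms in
\eqref{eq:main} are at most $\eta^2d$, $0$, $\eta^2d$, $2\eta d$, and
$\frac52\eta d$. Their sum is at most $5\eta d$. Moreover,
$\E\Lbar=pd\,\mb I-p^2\mb A$, so $\lambda_2(\E\Lbar)\ge p(d-\lambda)\ge7\eta d$.
Now \eqref{eq:weyl} yields $a_{\mb\delta}\ge2\eta d$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}

Apart from the Cauchy--Schwarz and triangle inequalities, the proof uses only
Lemma~\ref{lem:select}, which is stated and proved in
Appendix~\ref{apx:lemmas}.

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $\mb\Delta=\Lbar-\E\Lbar$. Let $\Omega$ be the event that \eqref{eq:main}
fails, and suppose that $\P(\Omega)\ge\varepsilon$. Write $\E_\Omega$ for
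expectation conditional on $\Omega$, and
$\norm{Y}_\Omega=(\E_\Omega Y^2)^{1/2}$. We will show that
$\E_\Omega\norm{\mb\Delta}$ is at most the right-hand side of \eqref{eq:main},
contradicting the definition of $\Omega$.

For each of the finitely many outcomes, choose a unit vector $\mb x$ with
$\abs{\mb x^{\T}\mb\Delta\mb x}=\norm{\mb\Delta}$. The numbers
$m_i=\norm{x_i}_\Omega$ form a deterministic unit vector $\mb m$. The entries
of $\mb\Delta$ are, for $i\ne j$,
\begin{align*}
\Delta_{i,i}&=\delta_i\,\mb a_i^{\T}\mb\xi-\xi_i(\alpha-\mb a_i^{\T}\mb p),\\
\Delta_{i,j}&=-w_{i,j}(\delta_i\delta_j-p_ip_j)
=-\tfrac12w_{i,j}\big(\xi_j(\delta_i+p_i)+\xi_i(\delta_j+p_j)\big).
\end{align*}
Since the weights are symmetric and non-negative, it follows that
\begin{align}
\norm{\mb\Delta}\le\max_i\abs{\alpha-\mb a_i^{\T}\mb p}
+\underbrace{\sum_ix_i^2\abs{\mb a_i^{\T}\mb\xi}}_{S_1}
+\underbrace{\sum_{i,j}w_{i,j}\abs{\xi_jx_i}\,\abs{(\delta_i+p_i)x_j}}_{S_2}.
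\label{eq:split}
\end{align}

\emph{The diagonal.} Lemma~\ref{lem:select} with $\mb f_i=\mb a_i$ gives
\begin{align}
\E_\Omega S_1\le2\overline K\sqrt\ell.
\label{eq:S1}
\end{align}

\emph{The edges.} Because $\delta_j$ is $0$ or $1$,
\begin{align}
\xi_j^2=s_j^2+(1-2p_j)\xi_j.
\label{eq:square}
\end{align}
Multiplying by $x_i^2$, applying $\E_\Omega$, and taking square roots, we get
\begin{align}
\norm{\xi_jx_i}_\Omega\le s_jm_i+h_{i,j},
\qquad\text{where}\quad
h_{i,j}=\abs{(1-2p_j)\,\E_\Omega[x_i^2\xi_j]}^{\frac12}.
\label{eq:h}
\end{align}
The other factor in $S_2$ can be bounded in two ways. As
$0\le\delta_i+p_i\le2$ and $\delta_i+p_i=2p_i+\xi_i$,
\begin{align*}
\norm{(\delta_i+p_i)x_j}_\Omega\le\min\big\{2m_j,\ (2p_i+s_i)m_j+h_{j,i}\big\}.
\end{align*}
Apply the Cauchy--Schwarz inequality to each term of $\E_\Omega S_2$. In the
resulting product, pair $h_{i,j}$ with the first entry of this minimum and
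$s_jm_i$ with the second. Using $s_j\le\frac12$ and $w_{i,j}=w_{j,i}$, we obtain
\begin{align}
\E_\Omega S_2
&\le\sum_{i,j}w_{i,j}\Big(s_jm_i(2p_i+s_i)m_j+s_jm_ih_{j,i}+2h_{i,j}m_j\Big)
\nonumber\\
&\le2\norm{\mb D_{\mb p}\mb A\mb D_{\mb s}}
+\norm{\mb D_{\mb s}\mb A\mb D_{\mb s}}+\tfrac52R,
\qquad\text{where}\quad R=\sum_{i,j}w_{i,j}h_{i,j}m_j.
\label{eq:S2}
\end{align}

\emph{The remainder.} Terms with $m_i=0$ have $h_{i,j}=0$ and are omitted from
the sums below. Two more applications of the Cauchy--Schwarz inequality give
\begin{align}
R^2\le\sum_j\Big(\sum_iw_{i,j}h_{i,j}\Big)^2
\le\sum_j(\mb a_j^{\T}\mb m)\sum_i\frac{w_{i,j}h_{i,j}^2}{m_i}.
\label{eq:schur}
\end{align}
Define deterministic vectors $\mb f_i$ by
\begin{align*}
f_{i,j}=\pm\frac{(1-2p_j)\,w_{i,j}\,\mb a_j^{\T}\mb m}{m_i},
\end{align*}
choosing each sign so that $f_{i,j}\,\E_\Omega[x_i^2\xi_j]\ge0$, and let
$\mb f_i=\mb 0$ if $m_i=0$. By the definition of $h_{i,j}$, the right-hand side
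of \eqref{eq:schur} equals $\E_\Omega\sum_ix_i^2\,\mb f_i^{\T}\mb\xi$. Also,
\begin{align*}
\sum_{i,j}m_i^2K_j^2f_{i,j}^2
&\le\sum_jK_j^2(1-2p_j)^2(\mb a_j^{\T}\mb a_j)(\mb a_j^{\T}\mb m)^2\\
&=\mb m^{\T}\Big(\sum_jK_j^2(1-2p_j)^2(\mb a_j\mb a_j^{\T})^2\Big)\mb m
\le\sigma^2.
\end{align*}
Hence Lemma~\ref{lem:select} gives $R^2\le2\sigma\sqrt\ell$. Together with
\eqref{eq:split}, \eqref{eq:S1}, and \eqref{eq:S2}, this bounds
$\E_\Omega\norm{\mb\Delta}$ by the right-hand side of \eqref{eq:main}, as
required.
\end{IEEEproof}

\appendices
\section{Auxiliary scalar lemmas}\label{apx:lemmas}

We include a proof of the following inequality to keep the paper
self-contained.

\begin{lem}[Kearns and Saul \cite{KS}]\label{lem:KS}
If $\delta\sim\mathrm{Bernoulli}(p)$, then
$\E e^{t(\delta-p)}\le e^{K(p)^2t^2}$ for every real $t$.
\end{lem}

\begin{IEEEproof}
The cases $p\in\{0,1\}$ are trivial. Otherwise put $b=\frac12\log\frac p{1-p}$,
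so that $\tanh b=2p-1$ and $\E e^{t(\delta-1/2)}=\cosh(b+\frac t2)/\cosh b$.
The function $\varphi(y)=\log\cosh\sqrt y$ is concave on $[0,\infty)$, because
$\varphi'(z^2)=\tanh(z)/(2z)$ decreases in $z>0$. By \eqref{eq:K},
$\varphi'(b^2)=4K(p)^2$. Bounding $\varphi$ by its tangent at $b^2$ gives
\begin{align*}
\log\E e^{t(\delta-1/2)}=\varphi\big((b+\tfrac t2)^2\big)-\varphi(b^2)
\le\varphi'(b^2)\big(bt+\tfrac{t^2}4\big)=\big(p-\tfrac12\big)t+K(p)^2t^2.
\end{align*}
Subtracting $(p-\frac12)t$ completes the proof.
\end{IEEEproof}

In the next lemma the vector $\mb x$ may depend on $\mb\xi$ in any way.

\begin{lem}\label{lem:select}
Let $\Omega$ be an event with $\P(\Omega)\ge\varepsilon>0$, and let
$\ell=\log\frac{2n}{\varepsilon}$. Let $\mb x$ be a random unit vector in
$\mathbb R^n$, with $m_i^2=\E_\Omega x_i^2$. Then, for any deterministic
$\mb f_1,\dots,\mb f_n\in\mathbb R^n$,
\begin{align*}
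\E_\Omega\sum_ix_i^2\abs{\mb f_i^{\T}\mb\xi}
\le2\Big(\ell\sum_{i,j}m_i^2K_j^2f_{i,j}^2\Big)^{\frac12}.
\end{align*}
\end{lem}

\begin{IEEEproof}
For $\theta>0$ let
$Z_i=\theta\abs{\mb f_i^{\T}\mb\xi}-\theta^2\sum_jK_j^2f_{i,j}^2$.
Lemma~\ref{lem:KS}, independence, and $e^{\abs t}\le e^t+e^{-t}$ give
$\E e^{Z_i}\le2$. Since $\sum_ix_i^2Z_i\le\max_iZ_i$, Jensen's inequality yields
\begin{align*}
\exp\Big(\E_\Omega\sum_ix_i^2Z_i\Big)\le\E_\Omega\max_ie^{Z_i}
\le\frac1{\P(\Omega)}\sum_i\E e^{Z_i}\le e^{\ell}.
\end{align*}
Therefore
\begin{align*}
\E_\Omega\sum_ix_i^2\abs{\mb f_i^{\T}\mb\xi}
\le\frac\ell\theta+\theta\sum_{i,j}m_i^2K_j^2f_{i,j}^2,
\end{align*}
and we take the infimum over $\theta>0$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Ade}
I.~Aden-Ali.
On the injective norm of sums of random tensors and the moments of Gaussian
chaoses. arXiv:2503.10580, 2025.

\bibitem{BRT}
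S.~Bahmani, J.~Romberg, and P.~Tetali.
Algebraic connectivity under site percolation in finite weighted graphs.
arXiv:1612.05986, 2016.

\bibitem{BK}
S.~Ben-Shimon and M.~Krivelevich.
Vertex percolation on expander graphs.
\emph{European Journal of Combinatorics}, 30(2):339--350, 2009.

\bibitem{BeK}
D.~Berend and A.~Kontorovich.
On the concentration of the missing mass.
\emph{Electronic Communications in Probability}, 18, 2013. arXiv:1210.3248.

\bibitem{CH}
F.~Chung and P.~Horn.
The spectral gap of a random subgraph of a graph.
\emph{Internet Mathematics}, 4(2--3):225--244, 2007.

\bibitem{GHW}
C.~Greenhill, F.~B. Holt, and N.~Wormald.
Expansion properties of a random regular graph after random vertex deletions.
\emph{European Journal of Combinatorics}, 29(5):1139--1150, 2008.

\bibitem{JJ}
T.~S. Jaakkola and M.~I. Jordan.
Bayesian parameter estimation via variational methods.
\emph{Statistics and Computing}, 10:25--37, 2000.

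\bibitem{KS}
M.~Kearns and L.~Saul.
Large deviation methods for approximate probabilistic inference.
In \emph{Proceedings of the Fourteenth Conference on Uncertainty in Artificial
Intelligence}, pages 311--319, 1998.

\bibitem{Lie}
E.~H. Lieb.
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
\emph{Advances in Mathematics}, 11:267--288, 1973.

\bibitem{Oli}
R.~I. Oliveira.
Concentration of the adjacency matrix and of the Laplacian in random graphs
with independent edges. arXiv:0911.0600, 2009.

\bibitem{RZ}
D.~Russo and J.~Zou.
How much does your data exploration overfit? Controlling bias via information
usage. \emph{IEEE Transactions on Information Theory}, 66(1), 2020.
arXiv:1511.05219.

\bibitem{Sch}
E.~Schlemm.
The Kearns--Saul inequality for Bernoulli and Poisson-binomial distributions.
arXiv:1405.4496, 2014.

\bibitem{Tro}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
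\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem{Zhi}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via
the variational principle.
\emph{Electronic Journal of Probability}, 29, 2024. arXiv:2108.08198.

\end{thebibliography}

\end{document}
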